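\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\diam}{\operatorname{diam}}

\title{Calibration-Free Inference for Discrete Unnormalized Models\\ with Arbitrary External Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust posteriors for discrete models with intractable normalizing constants are calibrated for a pseudo-true parameter. When an external field has been omitted, that parameter need not be the interaction that generated the data. We determine when the true interaction can be inferred from one observation of a Markov random field on $m$ sites, each with its own unknown and unrestricted field. We construct a confidence set that uses no normalizing constant and no tuning parameter, and that has finite-sample coverage for every field. For finite state spaces and bounded-degree graphs, a set with this guarantee can be informative if and only if the state space is not in convex position. This excludes Ising and Potts models and includes count models. Suppose the counts lie in $\{0,\ldots,N\}$ and the field happens to take $K$ values, in any arrangement. If $2K\le N$, our set has diameter $O(m^{-1/(2K)})$ without knowing $K$, and this rate is optimal. If $2K>N$, no valid set shrinks uniformly over such fields. For the Poisson graphical model, the same set shrinks uniformly over all bounded fields, and its lower endpoint attains the minimax estimation rate $\log\log m/\log m$.
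\end{abstract}

\section{Introduction}

A discrete Markov random field is specified by an unnormalized mass with two ingredients: an interaction between neighboring sites and an external field acting on each site. The interaction is usually the object of the study. The field stands for everything that makes one site differ from another, and it is rarely known. Working models take it to be zero, constant, or a function of a few covariates.

Wang, Pati and Bhattacharya (2026) ask whether uncertainty quantification can remain reliable when such a model is wrong and its normalizing constant is unavailable. Their DFD-BETEL posterior combines the discrete Fisher divergence (DFD) of Matsubara et al.\ (2024) with exponentially tilted empirical likelihood. It is asymptotically calibrated for the minimizer of the population DFD. In their main misspecified experiment the error is an omitted field, and coverage is measured against this pseudo-true value. An omitted field, however, can produce a nonzero pseudo-true interaction when the true interaction is zero. We therefore ask a stronger question: can one cover the \emph{true} interaction, whatever the omitted field is, and still obtain a short confidence set?

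\paragraph{Related literature.}
Inference from a single Markov random field goes back to the coding method of Besag (1974). Chatterjee (2007), Deb (2025) and Mukherjee et al.\ (2026) study pseudolikelihood with absent or low-dimensional fields. Dagan et al.\ (2021) allow an Ising field in a general class and bound the error by its metric entropy. Fields that take two values in an arbitrary arrangement already have entropy of order $m$, and such bounds then give no consistency. In a dynamic network model, Shalizi and Thomas (2011) show that contagion is generically confounded with latent homophily, and they ask for bounds on the contagion effect. Clark (2026) develops sensitivity bounds for that problem.

Our construction uses several known ideas. Kiefer and Wolfowitz (1956) replace incidental parameters by a mixing distribution. Honor\'e and Tamer (2006) and Dobronyi et al.\ (2021) obtain bounds in panel models from the existence of such a distribution, the latter through a moment problem. Donoho (1988) derives one-sided bounds by optimizing over all models that fit the data. Dividing out a candidate interaction is the screening device of Vuffray et al.\ (2016).

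The closest rates concern an unknown noise variance. Building on Lindsay (1989), Wu and Yang (2020) obtain the exponent $1/(2K)$ for the common variance of a Gaussian mixture with a known number $K$ of components. Butucea and Matias (2005) obtain logarithmic rates in semiparametric deconvolution. Our lower bounds combine the Gaussian transformation of Hubbard (1959) with moment matching, as used by Wang et al.\ (2008) and Wu and Yang (2020).

\paragraph{Contributions.}
We construct a confidence set with finite-sample coverage under arbitrary fields, and we characterize the finite state spaces on which such a set can be informative. Our main result gives the optimal diameter for count models whose fields take $K$ values, together with the exact threshold $2K\le N$. One set attains the optimal rate for all $K$ simultaneously. This is unusual, since confidence intervals that are valid over a large model typically cannot adapt to submodels (Low, 1997). The reason is that positivity of a mixing distribution bounds an interaction from both sides, whereas it bounds a noise variance only from above. The main technical step, Lemma~\ref{lem:key}, quantifies this with no assumption on the separation, frequencies or arrangement of the field values.

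\section{Methodology}

\paragraph{Problem Formulation.}
Let $G=(V,E)$ be a known graph on $m$ vertices. Let $\A\subset\mathbb{R}^r$ be a state space with a known base measure $\nu>0$. We observe one draw $\mathbf{x}\in\A^m$ from the auto-model
\begin{equation}\label{eq:model}
p(\mathbf{x};\theta,\mathbf{h})=\frac{1}{Z(\theta,\mathbf{h})}
\exp\Big\{\theta\sum_{ij\in E}x_i\cdot x_j+\sum_{i\in V}h_i\cdot x_i\Big\}\prod_{i\in V}\nu(x_i),
\qquad\theta\in\Theta .
\end{equation}
The fields $h_i\in\mathbb{R}^r$ are unknown and unrestricted. For a fixed $\bar\theta>0$, we consider two cases:
\begin{itemize}
\item $\A$ is finite and contains $0$ and at least one other point, and $\Theta=[-\bar\theta,\bar\theta]$;
\item $\A=\mathbb{N}_0$, $\nu(x)=(x!)^{-\kappa}$ with $\kappa>0$, and $\Theta=[-\bar\theta,0]$.
\end{itemize}
Translating $\A$ changes only the fields. The Ising model has $\A=\{0,1\}$, and the Potts model has the vertices of a regular simplex as its states. The second case with $\kappa=1$ is the Poisson graphical model. A \emph{count model} has $\A=\{0,\ldots,N\}$, where $N=\infty$ denotes the second case. Independent replicates, each with its own field, are covered by taking $G$ to be a disjoint union.

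Fix $\alpha\in(0,1/4]$. A possibly randomized set $\Sset'(\mathbf{x})\subseteq\Theta$ is \emph{honest} if
\[
\Pp_{\theta,\mathbf{h}}(\theta\in\Sset')\ge1-\alpha
\qquad\text{for all }\theta\in\Theta\text{ and all }\mathbf{h}\in(\mathbb{R}^r)^m .
\]
An honest set keeps its coverage when $\mathbf{h}$ is drawn from any distribution, including one that depends on the graph.

\paragraph{Edge Tables.}
Fix a maximal set $\mathcal{M}$ of edges such that endpoints of distinct edges are at graph distance at least three. Retain $ij\in\mathcal{M}$ if all other neighbors of $i$ and of $j$ are in state $0$. Let $n$ be the number of retained edges, and form the symmetric table
\[
\widehat P(x,y)=\frac1{2n}\sum_{ij\text{ retained}}
\big[\mathbf{1}\{x_i=x,x_j=y\}+\mathbf{1}\{x_j=x,x_i=y\}\big].
\]
Condition on the states of the vertices not covered by $\mathcal{M}$. This determines which edges are retained and makes the retained pairs independent. The conditional mean of $\widehat P$ is
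\begin{equation}\label{eq:table}
\bar P(x,y)=\nu(x)\nu(y)e^{\theta x\cdot y}M(x,y),\qquad
M(x,y)=\frac1{2n}\sum_{ij\text{ retained}}
\frac{e^{h_i\cdot x+h_j\cdot y}+e^{h_j\cdot x+h_i\cdot y}}{Z_{ij}},
\end{equation}
where $Z_{ij}$ normalizes the law of the pair.

\subsection{The Moment-Cone Confidence Set}

Let $\mathcal{K}_\theta$ be the convex cone of tables
\[
T(x,y)=\nu(x)\nu(y)e^{\theta x\cdot y}\int e^{u\cdot x+u'\cdot y}\,d\pi(u,u'),
\]
where $\pi$ is a finitely supported nonnegative measure. Define
\begin{equation}\label{eq:set}
\Sset=\big\{\theta\in\Theta:\ \|\widehat P-T\|_\infty\le\tau_n\text{ for some }T\in\mathcal{K}_\theta\big\},
\qquad \tau_n=\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt n},
\end{equation}
and set $\Sset=\Theta$ if $n=0$. For each $\theta$, membership is a linear feasibility problem in $\pi$. No normalizing constant appears, and the only choice left to the user is $\alpha$.

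In place of moment equalities, \eqref{eq:set} enforces moment inequalities. For example, in a count model with $N\ge2$, write $g_{xy}=\bar P(x,y)/\{\nu(x)\nu(y)\}$. Applying the Cauchy--Schwarz inequality twice to $M$ gives
\[
\frac{g_{11}^2}{g_{20}\,g_{02}}\le e^{2\theta}\le\frac{g_{00}\,g_{22}}{g_{11}^2}
\]
for every field, with equality on both sides for a constant field. Inequalities of higher degree play the same role for heterogeneous fields.

\section{Theoretical Properties}

Coverage needs no further conditions. The statements about the size of confidence sets use the following two.

\begin{assumption}[Graph]\label{ass:graph}
The graph $G$ has maximum degree at most $\Delta$ and no isolated vertices.
\end{assumption}

\begin{assumption}[True field]\label{ass:field}
The true field lies in $\mathcal{H}=\{\mathbf{h}:\max_i\|h_i\|\le B\}$, where $B>0$ is fixed and is not supplied to the procedure.
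\end{assumption}

Positive constants $c,C$ may change from line to line. They depend only on $\A,\nu,\bar\theta,\Delta,B,\alpha$ and, where it appears, $K$. No high-temperature or mixing condition is imposed. Proofs are in Appendix~\ref{app}.

\begin{theorem}[Finite-sample coverage]\label{thm:valid}
The set $\Sset$ is honest on every graph. Under Assumptions~\ref{ass:graph}--\ref{ass:field}, there is a constant $c_0>0$ such that the event
\[
\mathcal{E}=\{n\ge c_0m,\ \|\widehat P-\bar P\|_\infty\le\tau_n\}
\]
has probability at least $1-\alpha-e^{-cm}$, and $\theta\in\Sset$ on $\mathcal{E}$.
\end{theorem}

All upper bounds below hold on this one event. A finite set is in \emph{convex position} if none of its points is a convex combination of the others.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\A$ be finite and let Assumption~\ref{ass:graph} hold.
\begin{enumerate}
\item[(a)] Suppose $\A$ is in convex position. For all $\theta,\theta'\in\Theta$ and all $\mathbf{h}$, the law $p(\cdot;\theta,\mathbf{h})$ is a mixture of laws $p(\cdot;\theta',\mathbf{h}')$ with $\max_i\|h_i'-h_i\|\le C$. Hence every honest $\Sset'$ satisfies $\Pp_{\theta,\mathbf{h}}(\theta'\in\Sset')\ge1-\alpha$ for all $\theta,\theta',\mathbf{h}$.
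\item[(b)] Suppose $\A$ is not in convex position. If the true field is a constant field in $\mathcal{H}$, then $\diam\Sset\le Cm^{-1/2}$ on $\mathcal{E}$.
\end{enumerate}
\end{theorem}

By part (a), a credible interval that shrinks under an Ising or Potts working model cannot cover the true interaction under all omitted fields. By part (b), three count levels suffice to protect against all omitted fields while keeping the parametric rate when the homogeneous model is right.

We now turn to heterogeneous fields in count models. Let $\mathcal{H}_K$ consist of the fields in $\mathcal{H}$ that take at most $K$ distinct values, and define
\[
V_K(\mathbf{h})=\min_{c_1,\ldots,c_K\in[-B,B]}\ \frac1m\sum_{i\in V}\prod_{k=1}^K(h_i-c_k)^2 .
\]
Thus $V_1$ is the empirical variance of the field, and $V_K$ vanishes on $\mathcal{H}_K$.

\begin{theorem}[Adaptive diameter]\label{thm:upper}
Consider a count model under Assumptions~\ref{ass:graph}--\ref{ass:field}. The following hold on $\mathcal{E}$.
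\begin{enumerate}
\item[(a)] For every integer $K\ge1$ with $2K\le N$,
\[
\diam\Sset\le C\big\{V_K(\mathbf{h})+m^{-1/2}\big\}^{1/K}.
\]
In particular, $\diam\Sset\le Cm^{-1/(2K)}$ if $\mathbf{h}\in\mathcal{H}_K$.
\item[(b)] If $\mathbf{h}\in\mathcal{H}_K$, its distinct values differ by at least $\sigma>0$, and $4K-2\le N$, then $\diam\Sset\le C_\sigma m^{-1/2}$, where $C_\sigma$ also depends on $\sigma$.
\end{enumerate}
\end{theorem}

The exponent in part (a) and the condition $2K\le N$ are both sharp.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider a count model, fix $K\ge1$, and let $m$ be sufficiently large.
\begin{enumerate}
\item[(a)] On every graph satisfying Assumption~\ref{ass:graph}, every honest $\Sset'$ satisfies
\[
\sup_{\theta\in\Theta,\ \mathbf{h}\in\mathcal{H}_K}\Pp_{\theta,\mathbf{h}}(\diam\Sset'\ge c\,r_m)\ge\frac13,
\qquad
r_m=\begin{cases}m^{-1/(2K)},&2K\le N,\\ 1,&2K>N.\end{cases}
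\]
\item[(b)] If $G$ consists of $m/2$ disjoint edges, every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\in\Theta,\ \mathbf{h}\in\mathcal{H}_K}\Pp_{\theta,\mathbf{h}}\big(|\widetilde\theta-\theta|\ge c\,m^{-1/(2K)}\big)\ge\frac13 .
\]
\end{enumerate}
\end{theorem}

The estimator in part (b) may know $K$ and need not work outside $\mathcal{H}_K$. So when $2K\le N$, neither honesty nor ignorance of $K$ changes the worst-case rate over graphs. With unbounded counts, consistency needs no structure in the field beyond boundedness.

\begin{theorem}[Unstructured fields]\label{thm:log}
Let $N=\infty$, let Assumptions~\ref{ass:graph}--\ref{ass:field} hold, and let $m$ be sufficiently large. On $\mathcal{E}$,
\[
\theta\in\Sset\subseteq\Big[\theta-C\frac{\log\log m}{\log m},\ \theta+\frac{C}{\sqrt{\log m}}\Big].
\]
On every such graph, every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\in\Theta,\ \mathbf{h}\in\mathcal{H}}\Pp_{\theta,\mathbf{h}}\Big(|\widetilde\theta-\theta|\ge c\,\frac{\log\log m}{\log m}\Big)\ge\frac13 .
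\]
Thus $\inf\Sset$ attains the minimax rate over $\mathcal{H}$.
\end{theorem}

\paragraph{Comparison with DFD-BETEL.}
Take the two-node Poisson graphical model used by Wang, Pati and Bhattacharya (2026), with fields $a_1,a_2$ and interaction $\gamma=-\theta\ge0$. Suppose each observed pair consists of independent Poisson counts whose means are $(1,3)$ or $(3,1)$ with equal probability. The true interaction is zero. The population DFD criterion of the homogeneous working model is
\[
J=\sum_{j=1}^2\E\big[x_j^2e^{-2a_j+2\gamma x_{3-j}}-2(x_j+1)e^{-a_j+\gamma x_{3-j}}\big].
\]
Here $\E x_1=2$, $\E x_1^2=7$, $\E x_1x_2=3$ and $\E x_1^2x_2=9$. On $\{\gamma=0\}$ the criterion is minimized at $e^{-a_j}=3/7$, where $\partial J/\partial\gamma=-96/49$. The pseudo-true interaction is therefore nonzero, and an interval that contracts to it has limiting coverage zero for the truth. The field takes two separated values, so $\Sset$ covers the truth and has diameter $O(m^{-1/2})$ on $\mathcal{E}$, by Theorem~\ref{thm:upper}(b).

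\section{Conclusion}

Whether an interaction can be separated from an arbitrary external field depends on the geometry of the state space. For Ising and Potts models it cannot. For count models, one explicit confidence set covers the true interaction under every field and adapts optimally to the number of latent site types.

The results have limits. They rely on a known base measure and a correctly specified form of interaction. The procedure is a confidence set rather than a posterior, and its constants deteriorate rapidly with $\Delta$ and $B$, because only edges with a zero boundary are used. We have not studied its numerical performance. We also do not know the optimal rate for the upper endpoint in Theorem~\ref{thm:log}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36.

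Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35.

Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

Dagan, Y., Daskalakis, C., Dikkala, N., Goel, S. and Kandiros, A. V. (2021). Statistical estimation from dependent data. arXiv:2107.09773.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Dobronyi, C., Gu, J. and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. Preprint.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21.

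Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. \emph{Math. Comp.} 23.

Honor\'e, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica} 74.

Hubbard, J. (1959). Calculation of partition functions. \emph{Phys. Rev. Lett.} 3.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.

Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. J. (2024). Generalized Bayesian inference for discrete intractable likelihood. \emph{J. Amer. Statist. Assoc.} 119.

Mukherjee, S., Mukherjee, S. and Karmakar, S. (2026). Joint estimation in Potts model. arXiv:2604.04638.

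Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociol. Methods Res.} 40.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}.

Wang, J., Pati, D. and Bhattacharya, A. (2026). Calibration-free robust Bayesian inference for discrete unnormalized models. arXiv:2610.09214.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\par}

\clearpage
\appendix
\counterwithin{lemma}{section}
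\section*{Supplementary Materials}

\section{Theoretical Results and Proofs}\label{app}

We use two facts repeatedly.

\emph{Gauss quadrature} (Szeg\H{o}, 1975, Chapter 3; Golub and Welsch, 1969). Consider a probability measure on $\mathbb{R}$ with finite moments and at least $k$ support points. The monic polynomial of degree $k$ with least $L^2$ norm is orthogonal to all polynomials of lower degree. It has $k$ simple roots in the convex hull of the support. There are positive weights on these roots that reproduce the moments of orders $0,\ldots,2k-1$. The roots are the eigenvalues of the $k\times k$ Jacobi matrix, and the weights are the squared first coordinates of its unit eigenvectors.

\emph{Tilted priors.} If $\Pi$ is a finitely supported positive measure on fields, the law proportional to
\begin{equation}\label{eq:tilt}
e^{\theta\sum_{ij\in E}x_i\cdot x_j}\prod_i\nu(x_i)\int e^{\sum_ih_i\cdot x_i}\,d\Pi(\mathbf{h})
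\end{equation}
is the mixture of the laws $p(\cdot;\theta,\mathbf{h})$ with weights proportional to $\Pi(\mathbf{h})Z(\theta,\mathbf{h})$.

\subsection{Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Condition as in \eqref{eq:table}, with $n\ge1$. Then $\widehat P$ is an average of $n$ independent nonnegative vectors of $\ell^2$ norm at most one, so $\E\|\widehat P-\bar P\|_2\le n^{-1/2}$. Changing one pair changes this norm by at most $\sqrt2/n$. The bounded-differences inequality gives
\[
\Pp\big(\|\widehat P-\bar P\|_2>n^{-1/2}+s\big)\le e^{-ns^2}.
\]
Hence $\|\widehat P-\bar P\|_\infty\le\tau_n$ with probability at least $1-\alpha$. Since $\bar P\in\mathcal{K}_\theta$, this event implies $\theta\in\Sset$.

Under Assumption~\ref{ass:graph}, $|E|\ge m/2$ and each edge of $\mathcal{M}$ excludes at most $C$ others, so $|\mathcal{M}|\ge cm$. Under Assumption~\ref{ass:field}, each site is in state $0$ with conditional probability at least some constant $\rho>0$, given all other sites. For $N=\infty$ this uses $\theta\le0$. The outer neighborhoods of the edges of $\mathcal{M}$ are disjoint. Revealing them in turn shows that $n$ stochastically dominates a $\mathrm{Bin}(|\mathcal{M}|,\rho^{2\Delta})$ variable. A Chernoff bound completes the proof.
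\end{proof}

Under Assumption~\ref{ass:field} we have $c\le Z_{ij}\le C$. On $\mathcal{E}$, for each $\theta'\in\Sset$ there is a Laplace transform $M'$ of a finitely supported nonnegative measure such that
\begin{equation}\label{eq:close}
\big|\nu(x)\nu(y)e^{\theta'x\cdot y}M'(x,y)-\bar P(x,y)\big|\le2\tau_n\le Cm^{-1/2}
\qquad\text{for all }x,y\in\A .
\end{equation}

\subsection{The Dichotomy}

\begin{lemma}\label{lem:holder}
Let $\omega$ be a finitely supported probability measure on $\A^2$ whose mean $(\bar x,\bar y)$ lies in $\A^2$. Let $p_*$ be the smallest value of $\bar P$ on the support and the mean of $\omega$. On $\mathcal{E}$, if $p_*\ge4\tau_n$, every $\theta'\in\Sset$ satisfies
\[
(\theta'-\theta)\,\Gamma(\omega)\le J(\omega)+8\tau_n/p_*,
\]
where $\Gamma(\omega)=\int x\cdot y\,d\omega-\bar x\cdot\bar y$ and $J(\omega)=\int\log M\,d\omega-\log M(\bar x,\bar y)$.
\end{lemma}

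\begin{proof}
On the cells in question, \eqref{eq:close} gives $M'>0$ and
$|\log M'-\log M-(\theta-\theta')x\cdot y|\le4\tau_n/p_*$.
A Laplace transform is log-convex, so $\int\log M'\,d\omega\ge\log M'(\bar x,\bar y)$. Combining the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
(a) For each $a\in\A$, choose $u_a$ with $u_a\cdot(x-a)<0$ for all $x\in\A\setminus\{a\}$. The matrix $U(a,x)=e^{tu_a\cdot(x-a)}$ tends to the identity as $t\to\infty$. The entries of $F(x,y)=e^{(\theta-\theta')x\cdot y}$ lie in $[c,C]$. So for a large constant $t$, the matrix $W=U^{-\top}FU^{-1}$ has positive entries for all $\theta,\theta'\in\Theta$, and
\[
e^{(\theta-\theta')x\cdot y}=\sum_{a,a'}W(a,a')U(a,x)U(a',y).
\]
Multiplying over edges expresses $\exp\{(\theta-\theta')\sum_{ij\in E}x_i\cdot x_j\}$ as a positive combination of functions $\exp\{\sum_ig_i\cdot x_i\}$ with $\|g_i\|\le\Delta t\max_a\|u_a\|$. Now apply \eqref{eq:tilt} with interaction $\theta'$ and fields $h_i+g_i$.

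(b) Write some $z\in\A$ as $\sum_aw_aa$, with positive weights on points $a\ne z$ that sum to one. Put $S=\sum_aw_a\|a-z\|^2>0$ and $\epsilon=\min_aw_a$. Let $\omega^+$ put mass $w_a$ on $(a,a)$, and let $\omega^-=(1+\epsilon)\,w\otimes w-\epsilon\,\omega^+$. Both are probability measures with mean $(z,z)$, and
\[
\Gamma(\omega^+)=S,\qquad\Gamma(\omega^-)=-\epsilon S.
\]
For a constant field $\log M$ is affine, so $J(\omega^\pm)=0$. Also $p_*\ge c$. Lemma~\ref{lem:holder} gives $|\theta'-\theta|\le Cm^{-1/2}$ for large $m$. For bounded $m$ the bound holds after enlarging $C$.
\end{proof}

\subsection{The Adaptive Diameter}

Let $\pi$ be a probability measure on $[e^{-B},e^B]^2$ that is symmetric in its coordinates $(\lambda,\mu)$, and write $L(F)=\int F\,d\pi$. For $z>0$, define a linear functional on polynomials by
\[
L_z(\lambda^x\mu^y)=z^{xy}L(\lambda^x\mu^y).
\]
For any polynomial $f$ in one variable,
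\begin{equation}\label{eq:rules}
L_z\{f(\lambda)\}=L_z\{f(\mu)\}=L\{f(\lambda)\},\qquad
L_z\{f(\lambda)\mu\}=L\{f(z\lambda)\mu\}.
\end{equation}
Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$. Let $a_k$ be the minimum of $L\{f(\lambda)^2\}$ over monic $f$ of degree $k$, so that $a_0=1$. The next lemma says that if $L_z$ is nearly positive and $z$ is not close to one, then the marginal of $\pi$ cannot be close to having $K$ atoms.

\begin{lemma}\label{lem:key}
Let $|\log z|\le2\bar\theta$ and $t\ge0$. Suppose that
\begin{equation}\label{eq:pos}
L_z(F)\ge-t\|F\|
\end{equation}
for every polynomial $F$ of degree at most $2K$ in each variable that is nonnegative on $(0,\infty)^2$. Then $|z-1|^K\le C(a_K+t)$, where $C$ depends only on $K,B,\bar\theta$.
\end{lemma}

\begin{proof}
Put $\eta=|z-1|\le C$ and $A_k=a_k+t$. We may assume $\eta>0$. We show that for each $1\le k\le K$,
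\begin{equation}\label{eq:rec}
\text{either}\quad A_k\ge c\,\eta\,a_{k-1},\qquad\text{or}\quad k\ge2\ \text{ and }\ A_k\ge c\,\eta^2a_{k-2}.
\end{equation}
Since $A_k\ge t$ and $\eta\le C$, the same statement then holds with $A_{k-1},A_{k-2}$ in place of $a_{k-1},a_{k-2}$. Induction from $A_0\ge1$ gives $A_K\ge c\eta^K$.

If the marginal of $\pi$ has fewer than $k$ support points, then $a_{k-1}=0$ and \eqref{eq:rec} is trivial. Otherwise let $f$ be its monic orthogonal polynomial of degree $k$. Denote the roots by $s_1<\cdots<s_k$, which lie in $[e^{-B},e^B]$, and the quadrature weights by $w_1,\ldots,w_k$.

\emph{Step 1: an identity.} Define
\[
D(\lambda)=\frac{f(z\lambda)-f(\lambda)}{(z-1)\lambda},\qquad
\widetilde D(\lambda)=D(\lambda/z),\qquad
W=L\{\lambda\mu D(\lambda)^2\}=L_z\{z^{-1}\lambda\mu\widetilde D(\lambda)^2\}.
\]
Both $D$ and $\widetilde D$ are polynomials of degree $k-1$ with bounded coefficients. The leading coefficient of $D$ is $1+z+\cdots+z^{k-1}\ge1$, so
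\begin{equation}\label{eq:Wlow}
W\ge c\,L\{D(\lambda)^2\}\ge c\,a_{k-1}.
\end{equation}
By \eqref{eq:rules}, $(z-1)W=L_z\{\mu f(\lambda)\widetilde D(\lambda)\}-L\{\mu f(\lambda)D(\lambda)\}$. By \eqref{eq:rules} and orthogonality, $L_z\{f(\lambda)\widetilde D(\lambda)\}=L\{f(\lambda)D(\lambda)\}=0$. Therefore
\begin{equation}\label{eq:ident}
(z-1)W=L_z\{(\mu-s_1)f(\lambda)\widetilde D(\lambda)\}-L\{(\mu-s_1)f(\lambda)D(\lambda)\}.
\end{equation}

\emph{Step 2: pointwise inequalities.} Put $d=s_k-s_1+\sqrt\eta$. Then $d\le C$, $d^2\ge\eta$ and $\eta\le Cd$. We claim that on $(0,\infty)^2$,
\begin{align}
\big|(\mu-s_1)f(\lambda)\widetilde D(\lambda)\big|
&\le\frac\eta4\,z^{-1}\lambda\mu\widetilde D(\lambda)^2+\frac{Cd^2}{\eta}\{f(\lambda)^2+f(\mu)^2\},\label{eq:pt1}\\
\widetilde D(\lambda)^2&\le Cz^{-1}\lambda\mu\widetilde D(\lambda)^2+C\{f(\lambda)^2+f(\mu)^2\}.\label{eq:pt2}
\end{align}
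Let $\rho=\max(|\lambda-s_1|,|\mu-s_1|,d)$. By the mean value theorem, $D(\lambda)$ is a value of $f'$ between $\lambda$ and $z\lambda$, and $\widetilde D(\lambda)$ is a value of $f'$ between $\lambda$ and $\lambda/z$. These points are within $C\rho$ of every root. Hence
\[
|D(\lambda)|+|\widetilde D(\lambda)|\le C\rho^{k-1},\qquad|f(\lambda)|\le C\rho^k.
\]
Call $(\lambda,\mu)$ \emph{central} if $\rho\le2d$ and $\min(\lambda,\mu)\ge s_1/2$. At every noncentral point,
\begin{equation}\label{eq:far}
f(\lambda)^2+f(\mu)^2\ge c\rho^{2k}.
\end{equation}
Indeed, if $\rho>2d$, one coordinate is at distance at least $\rho/2$ from every root. If $\rho\le2d\le C$, one coordinate is below $s_1/2$, and so is at distance at least $e^{-B}/2$ from every root.

At a noncentral point, the left side of \eqref{eq:pt1} is at most $C\rho^{2k}$, and \eqref{eq:pt1} follows from \eqref{eq:far} and $d^2\ge\eta$. At a central point, the left side is at most $2d|f(\lambda)\widetilde D(\lambda)|$ and $z^{-1}\lambda\mu\ge c$, so the arithmetic--geometric mean inequality applies. Inequality \eqref{eq:pt2} is immediate if $\min(\lambda,\mu)\ge s_1/2$. Otherwise $\rho\ge c$, so $\widetilde D(\lambda)^2\le C\rho^{2k}$, and \eqref{eq:far} applies. The same argument proves \eqref{eq:pt1} with $D$ and $\lambda\mu$ in place of $\widetilde D$ and $z^{-1}\lambda\mu$.

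\emph{Step 3: an upper bound for $W$.} The right side of \eqref{eq:pt1}, plus or minus $(\mu-s_1)f(\lambda)\widetilde D(\lambda)$, is a nonnegative polynomial. It has degree at most $2k$ in each variable and norm at most $Cd^2/\eta$. By \eqref{eq:pos} and \eqref{eq:rules}, the first term on the right of \eqref{eq:ident} is therefore at most $\eta W/4+Cd^2A_k/\eta$ in absolute value. The second term obeys the same bound because $L$ is positive. Hence
\begin{equation}\label{eq:Wup}
\eta^2W\le Cd^2A_k .
\end{equation}
If $s_k-s_1\le\sqrt\eta$, then $d^2\le4\eta$, and \eqref{eq:Wlow} and \eqref{eq:Wup} give the first alternative in \eqref{eq:rec}.

\emph{Step 4: widely spread roots.} Suppose $s_k-s_1>\sqrt\eta$. Then $k\ge2$ and $d\le2(s_k-s_1)$. The monic polynomial $f(\lambda)/\{(\lambda-s_1)(\lambda-s_k)\}$ has degree $k-2$ and vanishes at all roots except $s_1$ and $s_k$. Gauss quadrature applied to its square gives
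\[
(s_k-s_1)^2a_{k-2}\le w_1f'(s_1)^2+w_kf'(s_k)^2 .
\]
All roots of $f'$ lie in $(s_1,s_k)$, so $|f'|$ increases as one moves away from $[s_1,s_k]$. The points $zs$ and $s/z$ lie on opposite sides of $s$. The mean value representation thus gives $f'(s)^2\le D(s)^2+\widetilde D(s)^2$ for $s\in\{s_1,s_k\}$. Applying quadrature again,
\[
d^2a_{k-2}\le C\big[L\{D(\lambda)^2\}+L\{\widetilde D(\lambda)^2\}\big].
\]
The first term in brackets is at most $CW$ by \eqref{eq:Wlow}. The second equals $L_z\{\widetilde D(\lambda)^2\}$, which is at most $C(W+A_k)$ by \eqref{eq:pt2} and \eqref{eq:pos}. Using \eqref{eq:Wup} and $\eta\le Cd$, we obtain $d^2a_{k-2}\le Cd^2A_k/\eta^2$. This is the second alternative in \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:table}, $M(x,y)/M(0,0)=L(\lambda^x\mu^y)$ for a symmetric probability measure $\pi$. It assigns mass at most $C/n$ to each point $(e^{h_i},e^{h_j})$, counted with multiplicity, where $ij$ runs over both orientations of the retained edges. Also $M(0,0)\ge c$.

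Let $\theta'\in\Sset$ and $z=e^{\theta-\theta'}$. By \eqref{eq:close},
\[
|M'(x,y)-z^{xy}M(x,y)|\le Cm^{-1/2}\qquad\text{for }x,y\le\min(N,4K).
\]
The numbers $M'(x,y)$ are the moments of a nonnegative measure on $(0,\infty)^2$. So \eqref{eq:pos} holds with $t=Cm^{-1/2}$ for degrees up to $\min(N,4K)$.

(a) Take $c_1,\ldots,c_K$ attaining $V_K(\mathbf{h})$. Since $n\ge c_0m$, the polynomial $\prod_k(\lambda-e^{c_k})$ shows that $a_K\le CV_K(\mathbf{h})$. Lemma~\ref{lem:key} and $|\theta-\theta'|\le C|z-1|$ give the claim.

(b) Hermite interpolation gives a polynomial $H$ of degree at most $2K-1$, with $\|H\|\le C_\sigma$, such that $H(s)=0$ and $sH'(s)=1$ at every value $s=e^{h_i}$. Put $\phi(\delta)=L_{e^\delta}\{H(\lambda)H(\mu)\}$. Applying \eqref{eq:pos} to $\{H(\lambda)\pm H(\mu)\}^2$ and using \eqref{eq:rules} gives $|\phi(\theta-\theta')|\le C_\sigma m^{-1/2}$. Moreover,
\[
\phi(0)=0,\qquad\phi'(0)=L\{\lambda H'(\lambda)\,\mu H'(\mu)\}=1,\qquad|\phi''|\le C_\sigma\ \text{ on }[-2\bar\theta,2\bar\theta].
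\]
By (a), $|\theta-\theta'|\le Cm^{-1/(2K)}$. Hence $|\theta-\theta'|\le2|\phi(\theta-\theta')|$ for large $m$. For bounded $m$, enlarge $C_\sigma$.
\end{proof}

\subsection{Lower Bounds}

Let $\Lambda=e^\xi$ with $\xi\sim N(0,v)$. Let $f_R$ be its monic orthogonal polynomial of degree $R$, a rescaled Stieltjes--Wigert polynomial. Let $\Lambda_{R,v}$ have the law of the $R$-point Gauss quadrature of $\Lambda$. Then
\begin{equation}\label{eq:match}
\E\Lambda_{R,v}^x=e^{vx^2/2},\qquad x=0,\ldots,2R-1 .
\end{equation}

\begin{lemma}\label{lem:quad}
There are absolute constants $c,C$ such that $vR\le c$ implies $|\Lambda_{R,v}-1|\le C\sqrt{vR}\le1/2$. For fixed $R$ and $v\to0$, the quadrature weights have positive limits, and $\E\{f_R(\Lambda)\Lambda^t\}=O(v^R)$ uniformly over bounded real $t$.
\end{lemma}

\begin{proof}
Put $\zeta=e^v$ and $e_t=\Lambda^t\zeta^{-t^2/2}$. Then $\E e_ke_t=\zeta^{kt}$ and $e_1e_k=\zeta^ke_{k+1}$. To $\varphi=\sum_kc_ke_k$ associate $\widehat\varphi(w)=\sum_kc_kw^k$. We have $\E\varphi e_t=\widehat\varphi(\zeta^t)$, and multiplication by $e_1$ sends $\widehat\varphi(w)$ to $w\widehat\varphi(\zeta w)$. The polynomials $\varphi_k$ defined by $\widehat\varphi_k(w)=\prod_{l=0}^{k-1}(w-\zeta^l)$ are therefore orthogonal, and
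\[
\E\{f_R(\Lambda)\Lambda^t\}=\zeta^{(R^2+t^2)/2}\prod_{l=0}^{R-1}(\zeta^t-\zeta^l)=O(v^R).
\]
Expanding $w\widehat\varphi_k(\zeta w)$ gives
\[
e_1\varphi_k=\zeta^k\big\{\varphi_{k+1}+(\zeta^k+\zeta^{k-1}-\zeta^{-1})\varphi_k+\zeta^{k-2}(\zeta^k-1)\varphi_{k-1}\big\}.
\]
The Jacobi matrix $\mathsf{J}$ of $e_1$ thus has diagonal entries $\zeta^k(\zeta^k+\zeta^{k-1}-\zeta^{-1})=1+O(vR)$, for $0\le k<R$. Its off-diagonal entries are $\{\zeta^{3k-3}(\zeta^k-1)\}^{1/2}=O(\sqrt{vR})$, for $1\le k<R$. Since $\Lambda=\zeta^{1/2}e_1$, Gershgorin's theorem gives the first claim. For fixed $R$, the matrix $(\mathsf{J}-I)/\sqrt v$ converges to the Jacobi matrix of the standard normal law. The eigenvalues of the limit are simple, so the weights converge to the Gauss--Hermite weights.
\end{proof}

Let $\Q_{k,v}$ be the product law whose site marginals are proportional to $\nu(x)\E\Lambda_{k,v}^x$. By \eqref{eq:tilt} and Lemma~\ref{lem:quad}, if $vk\le c$ this is a mixture of laws $p(\cdot;0,\mathbf{h})$ with $\mathbf{h}\in\mathcal{H}_k$. From now on, set
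\[
R=N+1\quad\text{if }N<\infty,\qquad
R=\Big\lceil\frac{6\log m}{\kappa\log\log m}\Big\rceil\quad\text{if }N=\infty .
\]

\begin{lemma}\label{lem:conf}
Under Assumption~\ref{ass:graph}, if $0<\delta\le c/R$, there is a mixture $\Q'$ of laws $p(\cdot;-\delta,\mathbf{h})$ with $\mathbf{h}\in\mathcal{H}$ that has the following property. If $N<\infty$, then $\Q'=\Q_{R,\Delta\delta}$. If $N=\infty$, their total variation distance is at most $2/m$ for large $m$.
\end{lemma}

\begin{proof}
Attach an independent copy of $\log\Lambda_{R,\delta}$ to every edge, and $\Delta-\deg(i)$ further independent copies to every vertex $i$. Let $h_i$ be the sum of the $\Delta$ variables attached to $i$ or to its edges. Then $\mathbf{h}\in\mathcal{H}$ if $c$ is small. On $\Omega=\{\max_ix_i<R\}$, equation \eqref{eq:match} gives
\[
\E e^{\sum_ih_ix_i}=\exp\Big\{\delta\sum_{ij\in E}x_ix_j+\frac{\Delta\delta}2\sum_ix_i^2\Big\}.
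\]
Let $\Q'$ be the law \eqref{eq:tilt} with this prior and interaction $-\delta$. The interaction terms cancel, so $\Q'$ and $\Q_{R,\Delta\delta}$ have the same conditional law given $\Omega$. If $N<\infty$, then $\Omega$ is the whole space. If $N=\infty$, each component of either mixture gives $\Omega^c$ probability at most $m\sum_{x\ge R}(x!)^{-\kappa}e^{Bx}\le1/m$ for large $m$.
\end{proof}

We also need an elementary comparison. Suppose two laws on $\A$, or on $\A^2$, are proportional to the base measure times nonnegative functions $M_0$ and $M_1$. Write $s$ for the sum of the coordinates, and suppose that
\begin{equation}\label{eq:comp}
2^{-s}\le M_0\le2^s,\qquad|M_0-M_1|\le v^KC^{s+1}.
\end{equation}
The series $\sum_x\nu(x)C^x$ converges for every $C$. So for small $v$ the normalizers lie in $[c,C]$ and differ by $O(v^K)$, and the $\chi^2$ divergence is $O(v^{2K})$. Consequently, if $v\le cm^{-1/(2K)}$, products of at most $m$ copies of the two laws are within $1/12$ in total variation.

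\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Put $\delta=cr_m$ and $v=\Delta\delta$, with $c$ small. If $2K>N$, then \eqref{eq:match} gives $\Q_{K,v}=\Q_{R,v}$.

If $2K\le N$, then $R>K$ for large $m$. The variables $\Lambda_{K,v}$ and $\Lambda_{R,v}$ lie in $[1/2,2]$ and share their first $2K-1$ moments. Both have $2K$th moment about $1$ at most $Cv^K$. For $\Lambda_{K,v}$ this follows from Lemma~\ref{lem:quad}, and for $\Lambda_{R,v}$ that moment equals $\E(\Lambda-1)^{2K}$. Taylor's theorem at $1$ gives
\[
|\E\Lambda_{K,v}^x-\E\Lambda_{R,v}^x|\le Cv^K4^x,
\]
so \eqref{eq:comp} holds.

In both cases, $\Q_{K,v}$ is within $1/6$ in total variation of the mixture $\Q'$ of Lemma~\ref{lem:conf}. Honesty gives $\Q_{K,v}(0\in\Sset')\ge1-\alpha$ and $\Q'(-\delta\in\Sset')\ge1-\alpha$. Under $\Q_{K,v}$, the set $\Sset'$ therefore contains both $0$ and $-\delta$ with probability at least $1-2\alpha-1/6\ge1/3$. The same holds for some component of $\Q_{K,v}$.

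(b) Let $v=cm^{-1/(2K)}$. Let $s_k$ and $w_k$ be the atoms and weights of $\Lambda_{K,v}$, and let $\ell_k$ be the Lagrange basis polynomials at these atoms. Quadrature gives $\E\ell_k(\Lambda)=\E\ell_k(\Lambda)^2=w_k$. Let $(\log\Lambda,\log\Lambda')$ be centered Gaussian with variances $v$ and correlation $\epsilon\ge0$, and define
\[
\pi_\epsilon(s_k,s_l)=\E\{\ell_k(\Lambda)\ell_l(\Lambda')\}.
\]
These numbers sum to one. By Gebelein (1941), square-integrable functions of two jointly Gaussian variables with correlation $\epsilon$ have correlation at most $\epsilon$ in absolute value. Hence $\pi_\epsilon(s_k,s_l)\ge w_kw_l-\epsilon\sqrt{w_kw_l}$. By Lemma~\ref{lem:quad}, we may fix a constant $\epsilon>0$ for which $\pi_\epsilon$ is a probability measure for all small $v$.

Let $F$ be a fixed polynomial. Division with remainder gives $F=F_0+f_K(\lambda)F_1+f_K(\mu)F_2$, where $F_0$ has degree less than $K$ in each variable and $F_1,F_2$ have bounded degrees and coefficients. Then $\int F\,d\pi_\epsilon=\E F_0(\Lambda,\Lambda')$. Since $\E\{(\Lambda')^y\mid\Lambda\}=\Lambda^{\epsilon y}e^{v(1-\epsilon^2)y^2/2}$, Lemma~\ref{lem:quad} and symmetry yield
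\begin{equation}\label{eq:biv}
\int F\,d\pi_\epsilon=\E F(\Lambda,\Lambda')+O(v^K).
\end{equation}

Write $M^{(\epsilon)}(x,y)=\int\lambda^x\mu^y\,d\pi_\epsilon$ and $s=x+y$. Expand $\lambda^x\mu^y$ about $(1,1)$ through total degree $2K-1$. The coefficients are at most $2^s$. The remainder is at most $\rho^{2K}(2+2\rho)^s$, where $\rho=\max(|\lambda-1|,|\mu-1|)$. Under $\pi_\epsilon$ we have $\rho\le C\sqrt v$. Under the law of $(\Lambda,\Lambda')$ we have $\E\rho^{4K}\le Cv^{2K}$ and $\E(1+\rho)^{2s}\le4e^{2vs^2}$. By \eqref{eq:biv} and the Cauchy--Schwarz inequality,
\[
\big|M^{(\epsilon)}(x,y)-e^{v(x^2+y^2)/2+\epsilon vxy}\big|\le v^KC^{s+1}\qquad\text{for }s\le1/v.
\]
The same bound holds with $\epsilon=0$. Thus $M_0=M^{(0)}$ and $M_1=e^{-\epsilon vxy}M^{(\epsilon)}$ satisfy \eqref{eq:comp} for $s\le1/v$. They also satisfy it for $s>1/v$, because both lie in $[0,2^s]$ and $1\le(vs)^K$.

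Apply \eqref{eq:tilt} with $(e^{h_i},e^{h_j})$ drawn independently on each edge, from $\pi_0$ with $\theta=0$ and from $\pi_\epsilon$ with $\theta=-\epsilon v$. The two resulting mixtures over $\mathcal{H}_K$ are within $1/12$ in total variation. Under one of them, any estimator errs by at least $\epsilon v/2$ with probability at least $11/24$.
\end{proof}

\subsection{Unstructured Fields}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
By \eqref{eq:table}, $\bar P(x,y)\ge c\,(x!\,y!)^{-\kappa}e^{-\bar\theta xy-B(x+y)}$. Changing $x$ or $y$ by one changes $\log M(x,y)$ by at most $B$. Let $\theta'\in\Sset$. We apply Lemma~\ref{lem:holder} twice, each time choosing $c$ small enough that $p_*\ge m^{-1/4}$.

First let $k=\lfloor c\sqrt{\log m}\rfloor$, and let $\omega$ be uniform on $(0,0)$ and $(2k,2k)$. Its mean is $(k,k)$, and
\[
p_*\ge e^{-Ck^2},\qquad\Gamma(\omega)=k^2,\qquad J(\omega)\le2kB.
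\]
Hence $\theta'-\theta\le C/k$.

Next let $k=\lfloor c\log m/\log\log m\rfloor$, and let $\omega$ put mass $1-1/k$ on $(k,0)$ and mass $1/k$ on $(0,k)$. Its mean is $(k-1,1)$, and
\[
p_*\ge e^{-Ck\log k},\qquad\Gamma(\omega)=-(k-1),\qquad J(\omega)\le2B+\frac{2B(k-1)}k\le4B.
\]
Hence $\theta-\theta'\le C/k$.

For the lower bound, apply Lemma~\ref{lem:conf} with $\delta=c/R$. It gives two mixtures over $\mathcal{H}$, with interactions $0$ and $-\delta$, whose total variation distance is at most $2/m$. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/2-1/m$.
\end{proof}

\end{document}
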